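# Inference on Nonlinear Impacts in a High Dimensional Counting Process Without Penalty or Known Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives limit distributions for unpenalized nonnegative least squares in an additive intensity model. The number of covariates may grow exponentially in a small power of the sample period $T$. Each covariate enters through both increasing and decreasing step functions, so the direction of its impact need not be known. We assume a positive baseline, a bounded mean event rate, and capped, geometrically mixing covariates, a diverging number of which have a continuous part and satisfy a collinearity condition. All impacts may be nonzero, although the assumptions bound their total variation. Where an impact has nonzero slope, its estimator converges at rate $T^{1/3}$ to the Chernoff law of one dimensional isotonic estimation. This gives confidence intervals with no penalty, bandwidth, threshold or debiasing step. The convergence holds in Lebesgue measure over the evaluation points, and at every such point if the covariate of interest updates rapidly. High dimension is essential: in an example, the limit law fails with one covariate and holds once a diverging number of irrelevant ones is added.

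**Key Words:** Additive model, Chernoff distribution, counting process, nonnegative least squares.

**JEL Codes:** C14, C55, C58

## 1 Introduction

The intensity of a counting process measures how likely an event is in the next instant, given the past. In high frequency trading, the events are trades and the past is summarized by many order book variables. The object of economic interest is the curve describing the impact of one variable on the intensity. This paper is about inference on that curve.

Let $N$ be a counting process observed on $[0,T]$, and let $Z(t)\in[0,1]^d$ be predictable. We suppose that $N$ has intensity $\lambda^*(Z(t))$, where

$$\lambda^*(z)=c+\sum_{j=1}^d f_j(z_j). \tag{1}$$

Hence, $M(t):=N(t)-\int_0^t\lambda^*(Z(s))ds$ is a martingale. The covariates may depend on past events, and $d$ may be much larger than $T$.

Mucciante and Sancetta (2022) showed that a sparse linear intensity can be estimated by least squares under a nonnegativity constraint, with no penalty. Their application concerns nonlinear impacts as in (1), and here their theory leaves three difficulties. The direction of each impact must be specified in advance. The eigenvalue constants deteriorate as the basis is refined. Finally, inference requires a thresholding step and a lower bound on the nonzero coefficients.

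We show that their quadratic program, applied to step functions in both directions, avoids all three under the assumptions of Section 2.2. The fitted curve, used as it is, has the same pointwise limit law as an isotonic estimator in a model with one covariate and a known direction.

### 1.1 Remarks on the Model Restrictions

We require $c$ to be bounded away from zero, and each $f_j$ to be the sum of a nonnegative nondecreasing function and a nonnegative nonincreasing one. For continuous impacts that are monotone in either direction, or U-shaped, this only says that $\lambda^*$ is bounded away from zero on $[0,1]^d$. Other shapes of bounded variation are allowed when the baseline is large enough.

We also require the covariates to be capped, so that each spends a positive fraction of time at 0 and at 1. Dummy variables and winsorized variables are of this kind. Capping prevents the estimator from fitting single events with narrow spikes. Together with a bounded mean event rate, it bounds the summed total variation of the $f_j$. The number of nonzero impacts is unrestricted.

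### 1.2 Contributions and Relation to Other Work

Mammen and Yu (2007) proved that each component of an additive isotonic regression has the one dimensional limit law, for fixed dimension and known directions. Deng, Han and Zhang (2021) introduced the pivotal statistic that we use. Ren (2026) obtained such intervals for additive monotone models on lattices.

In high dimensions, inference on an additive component has relied on sparsity, penalized first stages and a bias correction (Lu et al., 2020, Bach et al., 2020, Gregory et al., 2021). Those procedures can exploit smoothness to obtain rates faster than ours. For counting processes with many covariates, Sancetta (2018) gives prediction rates under a norm constraint. We are not aware of an earlier limit law for a nonparametric component, with $d\gg T$, from an estimator that has no tuning parameter.

Meinshausen (2013) and Slawski and Hein (2013) explained why a sign constraint can act as an $\ell_1$ penalty. The upper bounds in our Theorem 1 are of this type. In one dimension, Mammen and van de Geer (1997) showed that total variation denoising has a Chernoff limit when the penalty is chosen in a suitable range (see also arXiv:2612.47023). Our Lemma 4 is a version of that fact, proved by the switching argument of Groeneboom (1985).

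Two steps are new. First, we show that the implicit penalty falls in the required range by itself when the number of covariates diverges. Kobak et al. (2020) observed a related effect of irrelevant regressors for ridge regression.

Second, we show that the errors in the other $d-1$ components do not affect the limit. Approximately solved score equations control their bias, an idea also used by van der Laan et al. (2023). The main difficulty is their random part, for which the usual $\ell_1$ bound is larger than the noise that determines the limit. We overcome it by summing over all locations before applying a maximal inequality.

Section 2 states the assumptions and the main results. Section 3 shows that the limit law can fail in dimension one. Section 4 concludes. Proofs are in Section A.1.

## 2 Assumptions and Results

### 2.1 The Estimation Problem

For a function $h$ on $[0,1]^d$, write

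$$P_Th=\frac1T\int_0^Th(Z(t))dt,\qquad N_Th=\frac1T\int_0^Th(Z(t))dN(t),\qquad M_Th=N_Th-P_T(\lambda^*h).$$

Let $P=\mathbb EP_T$ be the time averaged law of the covariates. Stationarity is not assumed.

Let $\mathcal G=\{0,1/L,\dots,(L-1)/L\}$. The vector $X$ collects the $K=2dL$ indicators $1\{Z_j>y\}$ and $1\{Z_j\le y\}$, for $j\le d$ and $y\in\mathcal G$. The estimator $\hat b$ is any measurable solution of

$$\min_{b\ge0}\left\{P_T(X'b)^2-2N_T(X'b)\right\}. \tag{2}$$

The grid only has to be fine enough, and it does not affect the limit law.

Let $\hat\lambda=X'\hat b$, and let $\hat f_j$ be the sum of the terms involving $Z_j$. Impacts are identified up to constants, so we study the centered error

$$e_j=(\hat f_j-P_T\hat f_j)-(f_j-P_Tf_j).$$

A central role is played by the excess of the fitted event rate over the observed one,

$$\tau=P_T\hat\lambda-N(T)/T .$$

Put $G=P_T(\hat\lambda X)-N_TX$. The first order conditions are $G\ge0$ and $\hat b'G=0$. The entries of $G$ for two complementary indicators add up to $\tau$. Writing $R_j(y)$ for the entry corresponding to $1\{Z_j\le y\}$, we obtain

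$$0\le R_j(y)\le\tau,\qquad R_j(y)=\begin{cases}\tau&\text{if }\hat f_j\text{ jumps up at }y,\\0&\text{if }\hat f_j\text{ jumps down at }y.\end{cases} \tag{3}$$

These have the form of the optimality conditions for total variation denoising, with a penalty proportional to $\tau$.

### 2.2 Assumptions

We let $T\to\infty$ through the integers. All quantities may depend on $T$ unless stated otherwise, while $C\ge1$ is fixed. We write w.p.a.1 for "with probability approaching one", and $\lesssim$ for inequality up to a constant free of $T$. Define

$$\ell=\log(KT),\qquad r=\ell/\sqrt T .$$

**Assumption 1** *(Model). In (1), $c\ge1/C$ and $f_j=f_j^\uparrow+f_j^\downarrow$, where both terms are nonnegative, the first nondecreasing and the second nonincreasing. Moreover, $\mathbb EN(T)\le CT$.*

**Assumption 2** *(Capping). Under $P$, each $Z_j$ has mass at least $1/C$ at each of 0 and 1, and has a density $p_j\le C$ on $(0,1)$.*

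**Assumption 3** *(Dependence and Dimension). The $\beta$-mixing coefficients of $Z$ satisfy $\beta(t)\le(KT)^Ce^{-t/C}$. Moreover, $L\ge\sqrt T$ and $\ell=o(T^{1/18})$.*

For an additive function $h=\sum_kh_k(Z_k)$, let $V(h)=\sum_k\mathrm{TV}(h_k)$, where TV is total variation. Define

$$\|h\|_*=\max_k\sup_y\left|\mathrm{Cov}_P(h,1\{Z_k\le y\})\right|,\qquad u_j^h=E_P\Big[\sum_{k\ne j}(h_k-Ph_k)\,\Big|\,Z_j\Big].$$

**Assumption 4** *(Collinearity). There is a set of indices $J$, with $1\in J$ and $|J|\to\infty$, such that $p_j\ge1/C$ on $(0,1)$ for $j\in J$, and*

$$\omega_T:=\max_{j\in J}\ \sup\left\{\|u_j^h\|_{L_\infty(P)}:V(h)\le1,\ \|h\|_*\le r\right\}=o(T^{-1/3}).$$

**Assumption 5** *(Impact of Interest). The function $f_1$ does not depend on $T$. The functions $p_1$ and $v_1(y):=E_P[\lambda^*\mid Z_1=y]$ have a modulus of continuity on $(0,1)$ that does not depend on $T$.*

The last assumption is only used to obtain convergence at every point.

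**Assumption 6** *(Rapid Updating). There is $\kappa_T=o(\ell^{-2})$ such that, for all $i\le T$ and all intervals $I\subset(0,1)$,*

$$\mathbb E\Big(\int_{i-1}^i1\{Z_1(t)\in I\}dt\Big)^2\le C|I|(|I|+\kappa_T).$$

### 2.3 Remarks on the Assumptions

**Assumption 4.** This is an additive model analogue of a bound on the row sums of an inverse Gram matrix. It does not involve the conditioning of the grid, and $|J|$ may diverge arbitrarily slowly. If the covariates are pairwise independent, then $\omega_T=0$. The next result allows strong dependence. Let $q_{jk}$ be the density of $(Z_j,Z_k)$ under $P$ with respect to the product of its marginals.

**Proposition 1** *(i) Suppose that $\mathrm{Var}_P(h)\ge C^{-1}\sum_k\mathrm{Var}_P(h_k)$ for all additive $h$, and that $\sup_y\mathrm{TV}(q_{jk}(y,\cdot))\le C\rho^{|j-k|}$ for $j\ne k$ and a fixed $\rho\in(0,1)$. Then $\omega_T\lesssim r$.*

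*(ii) Suppose that $q_{jk}(y,\tilde y)=1+\psi_j(y)'\Gamma_{jk}\psi_k(\tilde y)$ for $j\neq k$. Here each $\psi_k$ has at most $C$ entries, which are centered, orthonormal under $P$, and have total variation at most $C$. Let $\Gamma$ have blocks $\Gamma_{jk}$ and identity diagonal blocks. If the absolute row sums of $\Gamma^{-1}$ are at most $\bar R$, then $\omega_T\lesssim\bar Rr$.*

In (i), the bound on $\omega_T$ in Assumption 4 follows from Assumption 3. In (ii), it holds when $\bar R=o(T^{1/6}/\ell)$.

Part (i) covers standard Gaussian variables with correlations $\rho^{|j-k|}$, capped at fixed levels and rescaled to $[0,1]$. The variance inequality then follows from the Hermite expansion. Part (ii) covers dependence between all pairs. For example, scalar $\psi_k$ with common correlation $\rho\in[0,1)$ give $\bar R\le2/(1-\rho)$.

**Assumption 6.** This is related to the condition of Castellana and Leadbetter (1986). It holds with $\kappa_T=0$ for a capped stationary Ornstein-Uhlenbeck process. It holds with $\kappa_T=1/m$ for a covariate redrawn independently $m\gg\ell^2$ times per unit of time. It therefore describes covariates that update much more often than events arrive.

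### 2.4 Asymptotic Results

#### 2.4.1 Consistency and the Implicit Penalty

**Theorem 1** *Under Assumptions 1-3, w.p.a.1, (2) has a solution, $\|\hat b\|_1\lesssim1$, and*

$$P_T(\hat\lambda-\lambda^*)^2+P(\hat\lambda-\lambda^*)^2+\tau\lesssim r .$$

*If Assumption 4 also holds, then $T^{2/3}\tau\to\infty$ in probability.*

Hence $T^{-2/3}\ll\tau\ll T^{-1/3}$. The lower bound rules out spurious local changes of direction. The upper bound keeps the shrinkage bias negligible.

The reason for the lower bound is that nonnegativity gives all components one common budget of total variation. With $\tau$ of order $T^{-2/3}$, each component would spend a nonvanishing amount of it fitting noise. This is impossible when there are many components.

#### 2.4.2 Convergence in Distribution

Let $B$ be a two sided standard Brownian motion. The greatest convex minorant of $B(x)+x^2$ has a linear piece containing zero. Let $\mathbb C$ be half its slope, and let $\mathbb L$ be its slope times the square root of the length of the interval on which it is linear. Then $\mathbb C$ has Chernoff's distribution, and $\mathbb L$ is the pivotal variable of Deng, Han and Zhang (2021), who simulate its critical values.

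Let $\hat I(z)$ be the largest interval containing $z$ on which $\hat f_1$ is constant. Let $\hat T(z)$ be the time that $Z_1$ spends in $\hat I(z)$, and $\hat N(z)$ the number of events during that time. Let $U\subset(0,1)$ be the set where $f_1$ has a nonzero derivative, and $U_0$ the set where it is locally constant.

**Theorem 2** *(i) Under Assumptions 1-6, for every $z\in U$,*

$$\left(\frac{Tp_1(z)}{4v_1(z)|f_1'(z)|}\right)^{1/3}e_1(z)\to\mathbb C,\qquad \frac{\hat T(z)\,e_1(z)}{\sqrt{\hat N(z)}}\to\mathbb L \tag{4}$$

*in distribution. W.p.a.1, the jumps of $\hat f_1$ at both ends of $\hat I(z)$ have the sign of $f_1'(z)$. For every $z\in U_0$, $T^{1/3}e_1(z)\to0$ in probability.*

*(ii) Under Assumptions 1-5 only, these statements hold in Lebesgue measure. That is, the Lévy distances from the stated limits, and the probability that the sign statement fails, have integrals over $U$ (respectively $U_0$) that tend to zero.*

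The first limit in (4) is the classical one for isotonic regression on a single covariate, with $v_1$ in place of the error variance. The limit carries no cost for the unknown direction or for estimating the other impacts.

**Corollary 1** *Let $c_\delta$ be a continuity point of the law of $|\mathbb L|$ with $\Pr(|\mathbb L|>c_\delta)=\delta$. The probability that*

$$\hat f_1(z)-P_T\hat f_1\ \pm\ c_\delta\sqrt{\hat N(z)}\big/\hat T(z)$$

*covers $f_1(z)-P_Tf_1$ tends to $1-\delta$. This holds in measure on $U$ under Assumptions 1-5, and for every $z\in U$ under Assumptions 1-6.*

The functions $f_2,\dots,f_d$ may vary freely with $T$ within the assumptions. Hence, the intervals remain valid when many impacts are too small to be detected.

## 3 The Effect of Irrelevant Covariates

The condition $|J|\to\infty$ cannot simply be dropped. Let the covariates be constant on each interval $(i-1,i]$ and independent across $i$ and $j$. Give them mass $1/3$ at each endpoint and density $1/3$ on $(0,1)$. Conditionally on the covariates, let $N$ be Poisson with intensity $1+aZ_1(t)$, where $a\in(0,1]$. Take $L=T$.

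**Theorem 3** *In this model, if $d\to\infty$ and $\log d=o(T^{1/18})$, then (4) holds in measure on $(0,1)$ for every $a$. If $d=1$, the first limit in (4) fails to hold in measure for all sufficiently small $a$.*

With one covariate, the estimator spends the baseline on oscillations of $\hat f_1$. Irrelevant covariates absorb the baseline instead.

## 4 Conclusion

Under our assumptions, one quadratic program with a nonnegativity constraint estimates an impact curve, finds its local direction, and supplies pointwise confidence intervals. The large number of covariates is what calibrates the procedure.

We have not shown convergence at every point without Assumption 6. The results also do not give simultaneous bands or cover isolated turning points.

## A.1 Proofs

### A.1.1 Preliminary Results

By Assumptions 1 and 2,

$$c+\sum_j\left[f_j^\uparrow(1)+f_j^\downarrow(0)\right]\le CP\lambda^*\le C^2 .$$

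Hence $\lambda^*$ and $V(\lambda^*)$ are bounded.

We use two facts about martingales. The first is Bernstein's inequality (van de Geer, 1995, Lemma 2.1): for $|h|\le1$,

$$\Pr\left(|TM_Th|>y,\ TP_T(\lambda^*h^2)\le w\right)\le2e^{-y^2/(2(w+y))}. \tag{A.1}$$

The second is Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1). If the jumps of a sequence of vector martingales tend to zero uniformly, and their terminal predictable covariations converge in probability to a constant matrix, then the terminal values are asymptotically normal with that covariance.

**Lemma 1** *Suppose Assumption 3 holds. Let $\mathcal H$ be a nonrandom class of functions bounded by $H$, with $\log|\mathcal H|\lesssim m\ell$ and $m\ge1$. Define*

$$\sigma^2(h)=\frac1T\sum_{i\le T}\mathbb E\Big(\int_{i-1}^ih(Z(t))dt\Big)^2\le Ph^2 .$$

*Then, w.p.a.1, $|(P_T-P)h|\lesssim\sigma(h)r\sqrt m+Hr^2m$ for all $h\in\mathcal H$.*

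**Proof.** Divide $[0,T]$ into blocks of integer length $q\asymp\ell$ with $T\beta(q)\to0$. By Berbee's (1979) coupling, the vectors of integrals over the odd blocks equal independent copies, except with probability at most $T\beta(q)$. The same holds for the even blocks.

For each $h$, the block integrals are bounded by $Hq$, and their variances add up to at most $qT\sigma^2(h)$. Apply Bernstein's inequality for independent variables and a union bound. ∎

Apply Lemma 1 to products of indicators of intervals whose endpoints are multiples of $1/T$. Any other interval differs from one of these by at most two subintervals of $(0,1)$ of length at most $1/T$. Such subintervals have mass $\lesssim r^2$ under $P$ and $P_T$. Using also (A.1), we obtain an event $\Omega_T$, of probability tending to one, on which for all $j,k$ and all intervals

$$|(P_T-P)1\{Z_j\in I,Z_k\in\tilde I\}|\lesssim r,\qquad \|M_TX\|_\infty\lesssim r, \tag{A.2}$$

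$$|(P_T-P)1\{Z_j\in I\}|\lesssim r\sqrt{|I|}+r^2\qquad (I\subset(0,1)). \tag{A.3}$$

In particular, $P_T1\{Z_j\in I\}\lesssim|I|+r^2$ for $I\subset(0,1)$.

A function of bounded variation is a constant plus a signed mixture of indicators of half-lines, with total mass equal to its variation. Hence, the first bound in (A.2) extends to products of two bounded additive functions with bounded $V$.

### A.1.2 Proof of Theorem 1

**Upper bounds.** Work on $\Omega_T$. Each entry of $P_TX$ is at least $1/(2C)$. Thus the objective is coercive on $b\ge0$, and $\|\hat b\|_1\le2CP_T\hat\lambda$. Since $\hat b'G=0$,

$$(P_T\hat\lambda)^2\le P_T\hat\lambda^2=P_T(\lambda^*\hat\lambda)+\hat b'M_TX\lesssim P_T\hat\lambda .$$

It follows that $\|\hat b\|_1\lesssim1$. So $\Delta:=\hat\lambda-\lambda^*$ is bounded and $V(\Delta)\lesssim1$.

Replace each $f_j(y)$ in (1) by $f_j(\lceil Ly\rceil/L)$, and call the result $\lambda^\circ$. By Assumption 1, $\lambda^\circ=X'b^\circ$ for some $b^\circ\ge0$ with $\|b^\circ\|_1\lesssim1$. We can choose $b^\circ$ with weight at least $c$ on both members of one complementary pair. By (A.3),

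$$(P+P_T)|\lambda^\circ-\lambda^*|\lesssim1/L+r^2\lesssim r .$$

Now $G=P_T(\Delta X)-M_TX$, and $(\hat b-b^\circ)'G=-b^{\circ\prime}G\le-c\tau$. Therefore

$$P_T\Delta^2+c\tau\le M_T(\hat\lambda-\lambda^\circ)+P_T[\Delta(\lambda^\circ-\lambda^*)]\lesssim r. \tag{A.4}$$

By (A.2), $P\Delta^2\lesssim r$ as well. This proves the upper bounds.

By (3), $\|P_T(\Delta X)\|_\infty\le\tau+\|M_TX\|_\infty\lesssim r$. Using (A.2), and Assumption 2 between grid points, we also have

$$|P_T\Delta|+|P\Delta|+\|\Delta\|_*\lesssim r. \tag{A.5}$$

The next lemma controls the error in the other components, $g_j:=\Delta-e_j(Z_j)$. Put $\epsilon_T=\omega_T+r^{3/4}$. Assumptions 3 and 4 give $\epsilon_T=o(T^{-1/3})$ and $r^{3/2}=o(T^{-2/3})$.

**Lemma 2** *Under Assumptions 1-4, the following holds w.p.a.1 for all $j\in J$. First, $|E_P[g_j\mid Z_j]|\lesssim\epsilon_T$. Second, there is a function $\zeta_j\ge0$ with $\int_0^1\zeta_j\lesssim\epsilon_T$ such that, for all intervals $I\subset(0,1)$,*

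$$|P_T(g_j1\{Z_j\in I\})|\lesssim\int_I\zeta_j+r^{3/2}. \tag{A.6}$$

**Proof.** Write $g=g_j$. Since $P_Tg=P_T\Delta$, we have $|Pg|\lesssim r$. Moreover, $E_P[g\mid Z_j]=u_j^\Delta+Pg$. The first claim follows from (A.5) and Assumption 4, applied to a constant multiple of $\Delta$.

Given $Z_j$, the functions $g$ and $\Delta$ have the same conditional variance. Hence $Pg^2\lesssim P\Delta^2+\epsilon_T^2\lesssim r$. With $Q=(P+P_T)/2$, (A.2) gives $Qg^2\lesssim r$.

Let $n=\lceil r^{-3/2}\rceil$. After replacing the true impacts by their grid versions, $g$ becomes a linear combination of the entries of $X$, with coefficients of $\ell_1$ norm at most a constant $C_1$. This replacement changes $g$ by $O(r)$ in $L_1(Q)$ and by $O(\sqrt r)$ in $L_2(Q)$.

We now use Maurey's sampling argument (Pisier, 1981). The linear combination is the mean of a random element of $\{0,\pm C_1X_1,\dots,\pm C_1X_K\}$. So some average $g^\sharp$ of $n$ such elements is within $C_1/\sqrt n$ of it in $L_2(Q)$. Therefore

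$$Q|g-g^\sharp|\lesssim r^{3/4},\qquad Q(g^\sharp)^2\lesssim r .$$

Let $g^\flat$ be $g^\sharp$ truncated at $\pm r^{1/4}$. Then $Q|g^\sharp-g^\flat|\le r^{-1/4}Q(g^\sharp)^2\lesssim r^{3/4}$.

Partition $(0,1)$ into $n$ equal cells $E_i$. Consider all products $g^\flat s(Z_j)$, where $s=\pm1$ on each cell and $s(0)=s(1)=0$. As the averages, the signs and $j$ vary, these form a nonrandom class with log cardinality $\lesssim n\ell$. For the selected $g^\flat$, which has $P(g^\flat)^2\lesssim r$, Lemma 1 gives

$$|(P_T-P)(g^\flat s)|\lesssim\sqrt r\,r\sqrt n+r^{1/4}r^2n\lesssim r^{3/4}$$

for all $s$. Also, $|P(gs)|\lesssim\epsilon_T$ by the first claim. Consequently,

$$\sum_i|P_T(g1\{Z_j\in E_i\})|=\max_sP_T(gs)\lesssim\epsilon_T .$$

Set $\zeta_j=n|P_T(g1\{Z_j\in E_i\})|$ on $E_i$. An interval consists of whole cells and at most two partial cells. Each partial cell contributes $\lesssim1/n+r^2\lesssim r^{3/2}$. This proves (A.6). ∎

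**Lower bound on $\tau$.** Fix $A\ge1$ and an integer $m$, and select $m$ indices in $J$. Let $w$ be a multiple of $1/L$ with $w\sim AT^{-1/3}$. Put $I_i=((i-1)w,iw]$ for $i\le2n$, where now $n=\lfloor1/(4w)\rfloor$.

Write $1_{ji}=1\{Z_j\in I_i\}$. By (A.3), $P_T1_{ji}\sim P1_{ji}\asymp w$. Define

$$\bar e_{ji}=\frac{P_T(e_j1_{ji})}{P_T1_{ji}},\qquad\xi_{ji}=\frac{M_T1_{ji}}{P_T1_{ji}},\qquad\chi_{ji}=\sqrt{Tw}\,(\xi_{j,2i}-\xi_{j,2i-1}).$$

By (3), $|P_T(\Delta1_{ji})-M_T1_{ji}|\le\tau$. Lemma 2 then gives

$$|\xi_{ji}-\bar e_{ji}|\lesssim w^{-1}\Big(\tau+\int_{I_i}\zeta_j+r^{3/2}\Big).$$

Moreover, $\sum_{j,i}|\bar e_{j,2i}-\bar e_{j,2i-1}|\le V(\Delta)\lesssim1$. Hence, w.p.a.1,

$$\frac1{mn}\sum_{j}\sum_{i\le n}|\chi_{ji}|\le C_2\left(\frac{A^{3/2}}m+\frac{T^{2/3}\tau}{\sqrt A}\right)+o(1), \tag{A.7}$$

where $C_2$ does not depend on $A$ or $m$.

Take any sequence of indices $(j,i)$. Replacing the denominators in $\chi_{ji}$ by their expectations changes it by $o_P(1)$. The result is a martingale with jumps $O((Tw)^{-1/2})$. By Lemma 1, its predictable variation is a nonrandom number plus $o_P(1)$. That number is bounded above and away from zero, uniformly in $A$.

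Rebolledo's theorem gives $\limsup_T\max_{j,i}\Pr(|\chi_{ji}|\le\delta)\lesssim\delta$ for each $\delta>0$. If the average in (A.7) is at most $\delta/2$, then at least half of its terms are at most $\delta$. By Markov's inequality, this has limiting probability $\lesssim\delta$.

Choose $m$ so that $C_2A^{3/2}/m\le\delta/8$. Then

$$\limsup_T\Pr\left(T^{2/3}\tau<\delta\sqrt A/(4C_2)\right)\lesssim\delta .$$

Let $A\to\infty$, and then $\delta\to0$. ∎

### A.1.3 Proof of Theorem 2

Fix $z\in(0,1)$ and $\eta>0$ with $[z-2\eta,z+2\eta]\subset(0,1)$. Passing to subsequences, we may suppose that $p_1(z)\to p>0$ and $v_1(z)\to v>0$. Define

$$1_x=1\{Z_1\le z+xT^{-1/3}\}-1\{Z_1\le z\},\qquad \mu_T(x)=T^{1/3}P_T1_x,\qquad B_T(x)=T^{2/3}M_T1_x$$

for $|x|\le x_T:=\eta T^{1/3}$. Extend $B_T$ by constants outside this range.

**Lemma 3** *The process $B_T$ converges weakly to $\sqrt{pv}B$ in the norm $\sup_x|\cdot|/(1+|x|)$.*

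**Proof.** The martingales have jumps of size at most $T^{-1/3}$ and predictable covariations $T^{1/3}P_T(\lambda^*1_x1_{\tilde x})$. By Lemma 1 and Assumption 5, these converge to the covariances of $\sqrt{pv}B$. Rebolledo's theorem gives finite dimensional convergence.

If $|x-\tilde x|\ge T^{-1/2}$, the corresponding interval has length at least $T^{-5/6}\ge r^2$. By (A.3) and (A.1),

$$\mathbb E\left[|B_T(x)-B_T(\tilde x)|^4;\Omega_T\right]\lesssim|x-\tilde x|^2+T^{-4/3}\lesssim|x-\tilde x|^2 .$$

Let $\tilde B_T$ be the linear interpolant of $B_T1_{\Omega_T}$ at multiples of $T^{-1/2}$. It satisfies this moment bound for all $x,\tilde x$. Kolmogorov's criterion gives tightness on compact sets and, by scaling, $\mathbb E\sup_{|x|\le A}|\tilde B_T(x)|^4\lesssim A^2$. Summing over dyadic ranges,

$$\Pr\Big(\sup_{|x|\ge A}|\tilde B_T(x)|/|x|>\delta\Big)\lesssim\delta^{-4}A^{-2}.$$

This gives tightness in the weighted norm.

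Finally, $B_T$ is the difference of a count and its compensator, both monotone in $x$. On $\Omega_T$, its oscillation between consecutive nodes is therefore at most its absolute increment plus $O(T^{-1/6})$. There are $O(T^{5/6})$ increments, each with fourth moment $O(T^{-1})$ on $\Omega_T$. Hence $\sup|B_T-\tilde B_T|=o_P(1)$. ∎

The next lemma is deterministic.

**Lemma 4** *For each $T$, consider knots in $[-x_T,x_T]$, with $x_T\to\infty$ and mesh tending to zero. Let $\varphi_T$ be a left continuous step function with jumps only at knots, and let $\mu_T$ be nondecreasing and right continuous. Let $\rho_T$ map the knots into $[0,\theta_T]$, with $\rho_T=\theta_T$ at upward jumps of $\varphi_T$ and $\rho_T=0$ at downward jumps. Suppose that, for knots $x<\tilde x$,*

$$\rho_T(\tilde x)-\rho_T(x)=\int_{(x,\tilde x]}\varphi_Td\mu_T-Y_T(\tilde x)+Y_T(x). \tag{A.8}$$

*Suppose also that:*

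*(a) $\theta_T\to\infty$ and $\theta_T=o(x_T^2)$;*

*(b) $\mu_T(x)\to px$ and $Y_T\to Y$ locally uniformly, where $p>0$ and $Y$ is continuous;*

*(c) $|\mu_T(x)|\lesssim1+|x|$ and $Y_T(x)\ge c_1x^2-c_2$ on $[-x_T,x_T]$, for fixed $c_1>0$ and $c_2$;*

*(d) the greatest convex minorant $\check Y$ of $Y$ has a maximal linear piece $[\alpha_1,\alpha_2]$, with $\alpha_1<0<\alpha_2$ and $Y>\check Y$ on its interior.*

*Then $\varphi_T(0)\to\check Y'(0)/p$. The ends of the constant piece of $\varphi_T$ containing zero converge to $\alpha_1$ and $\alpha_2$, and the jumps there are eventually upward.*

**Proof.** We first show that, whenever $s_T\to s$,

$$\check Y'(s-)\le p\liminf\varphi_T(s_T)\le p\limsup\varphi_T(s_T)\le\check Y'(s+). \tag{A.9}$$

Suppose $\varphi_T(s_T)>\gamma$ along a subsequence. Put $D_T=Y_T-\gamma\mu_T$ and $D(x)=Y(x)-\gamma px$. Let $(x^-,x^+]$ be the largest interval between knots that contains $s_T$ and on which $\varphi_T>\gamma$. For knots $x<\tilde x$ in $[x^-,x^+]$, (A.8) gives

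$$\rho_T(\tilde x)-\rho_T(x)\ge D_T(x)-D_T(\tilde x). \tag{A.10}$$

Taking $x=x^-$ and $\tilde x$ next to $s_T$ shows that $D_T(x^-)\le\theta_T+O(1)$. By (a) and (c), $x^-$ is eventually not the first knot. So $\varphi_T$ jumps up there, and $\rho_T(x^-)=\theta_T$. Now (A.10) gives $D_T(x^-)\le D_T(\tilde x)$ for all knots in $(x^-,x^+]$. In particular, $x^-$ stays bounded.

If $x^+$ is not the last knot, $\varphi_T$ jumps down there, and (A.10) gives $D_T(x^+)\ge D_T(x^-)+\theta_T$. In either case $x^+\to\infty$.

Hence, a limit point $x_0\le s$ of $x^-$ satisfies $D(x_0)\le D(x)$ for all $x\ge x_0$. So $D$ has a global minimizer in $(-\infty,s]$, at which $\gamma p$ is a subgradient of $\check Y$. This gives $\gamma p\le\check Y'(s+)$. The lower bound in (A.9) follows in the same way from the set $\{\varphi_T<\gamma\}$, with the two ends exchanged.

By (A.9), $\varphi_T(0)\to\check Y'(0)/p$, and $\varphi_T$ is bounded on compact sets. Along knots converging to $x$ and $\tilde x$, (A.8) then converges to

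$$(\check Y-Y)(\tilde x)-(\check Y-Y)(x). \tag{A.11}$$

Thus $\rho_T$ has bounded oscillation on compact sets. Since $\theta_T\to\infty$, a given compact set eventually contains jumps of only one sign. By (A.9) and the maximality in (d), every neighborhood of $\alpha_1$ or $\alpha_2$ eventually contains an upward jump. So that sign is positive.

Suppose jump locations accumulated at some $x\in(\alpha_1,\alpha_2)$. As $\rho_T$ is maximal at these locations, (A.11) with $\tilde x=\alpha_2$ would be nonpositive. But it equals $Y(x)-\check Y(x)>0$. This contradiction proves the lemma. ∎

**Proof of Theorem 2.** Define

$$\Lambda_T(z)=\sup_x\frac{T^{2/3}|P_T(g_11_x)|}{1+|x|},$$

where the supremum is over all $x$ with $z+xT^{-1/3}\in(0,1)$.

*Step 1. The conclusions hold at $z$ along any sequence for which $\Lambda_T(z)\to0$ in probability.*

Suppose that $a:=f_1'(z)>0$. Choose $\eta$ so that the difference quotients of $f_1$ at $z$ are at least $a/2$ within distance $\eta$. With $y=z+xT^{-1/3}$, set

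$$\varphi_T(x)=T^{1/3}[e_1(y)+f_1(y)-f_1(z)],\qquad\rho_T(x)=T^{2/3}R_1(y),\qquad\theta_T=T^{2/3}\tau,$$

$$Y_T(x)=T^{2/3}P_T[(f_1(Z_1)-f_1(z))1_x]+B_T(x)-T^{2/3}P_T(g_11_x).$$

Up to scaling and an additive constant, $\varphi_T$ is $\hat f_1$. The conditions on $\rho_T$ follow from (3), and (A.8) follows from $G=P_T(\Delta X)-M_TX$. Theorem 1 gives (a) in probability.

By (A.3), $\mu_T(x)\to px$ locally uniformly and $|\mu_T(x)|\lesssim1+|x|$. The first term of $Y_T$ converges locally uniformly to $pax^2/2$. For $|x|\ge1$, it is at least $(a|x|/4)|\mu_T(x)-\mu_T(x/2)|\gtrsim x^2$.

By Lemma 3 and the almost sure representation theorem (van der Vaart and Wellner, 1996, Theorem 1.10.4), we may treat all these convergences as pathwise. Then (a)-(c) hold with

$$Y(x)=pax^2/2+\sqrt{pv}B(x).$$

Condition (d) holds almost surely. No line supports $Y$ at zero, by the local behavior of Brownian motion. Nor does a supporting line touch $Y$ at three points. To see this, take rationals $t_1<t_2<t_3$, with $t_1$ between the first two points and $t_2,t_3$ between the last two. The line is the tangent at $t_1$ to the convex minorant of the path up to $t_2$. The minimum of $Y$ minus this line on $[t_3,\infty)$ has an atomless law, because of the independent increment over $[t_2,t_3]$.

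Lemma 4 now gives $T^{1/3}e_1(z)\to\check Y'(0)/p$, the sign statement, and $T^{-2/3}\hat T(z)\to p(\alpha_2-\alpha_1)$. Moreover,

$$T^{1/3}N_T1_x=T^{1/3}P_T(\lambda^*1_x)+T^{-1/3}B_T(x)\to pvx$$

in probability, locally uniformly by monotonicity. Hence $T^{-2/3}\hat N(z)\to pv(\alpha_2-\alpha_1)$, jointly with the other limits.

Let $s=(4v/(pa^2))^{1/3}$. By Brownian scaling, $Y(sx)/p$ has the law of $(as^2/2)(x^2+B(x))$. Therefore

$$\check Y'(0)/p\overset d=(4va/p)^{1/3}\mathbb C,\qquad\frac{\check Y'(0)}p\sqrt{\frac{p(\alpha_2-\alpha_1)}v}\overset d=\mathbb L .$$

This proves (4). If $a<0$, use $(-\varphi_T,-Y_T,\theta_T-\rho_T)$ and the symmetry of the limits.

If $z\in U_0$, choose $\eta$ so that the first term of $Y_T$ vanishes. Suppose $\varphi_T(0)>\gamma>0$ along a subsequence. By Lemma 3, $D_T(x)\ge c_1|x|-c_2$ for $x\le0$, with path dependent constants. Also, $\theta_T\lesssim T^{2/3}r=o(x_T)$. The argument after (A.10) then yields an $x_0$ with $D(x_0)\le D(x)$ for all $x\ge x_0$. This is impossible, because $D(x)=\sqrt{pv}B(x)-\gamma px\to-\infty$. The case $\varphi_T(0)<-\gamma$ is symmetric.

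*Step 2. Part (ii).* Let $\zeta_1^*$ be the uncentered Hardy-Littlewood maximal function of $\zeta_1$. By (A.6), w.p.a.1,

$$\Lambda_T(z)\lesssim T^{1/3}\zeta_1^*(z)+T^{2/3}r^{3/2}\qquad\text{for all }z .$$

The maximal inequality states that $\mathrm{Leb}\{\zeta_1^*>t\}\le2t^{-1}\int\zeta_1$. So, for each $\delta>0$, w.p.a.1,

$$\mathrm{Leb}\{z:\Lambda_T(z)>\delta\}\lesssim T^{1/3}\epsilon_T/\delta\to0 .$$

By Fubini's theorem, $\int_0^1\mathbb E\min\{\Lambda_T(z),1\}dz\to0$. Every subsequence thus has a further subsequence along which $\Lambda_T(z)\to0$ in probability for almost every $z$. Step 1 and dominated convergence prove (ii).

*Step 3. Part (i).* Under Assumption 6, $h=1\{Z_1\in I,Z_k\in\tilde I\}$ satisfies $\sigma^2(h)\lesssim|I|(|I|+\kappa_T)$. Apply Lemma 1, with the discretization used for (A.2). Then write $g_1$ as a mixture of indicators and use the first claim of Lemma 2. W.p.a.1, for all intervals $I\subset(0,1)$,

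$$|P_T(g_11\{Z_1\in I\})|\lesssim(\epsilon_T+r)|I|+r\sqrt{\kappa_T|I|}+r^2 .$$

Hence, for every $z$,

$$\Lambda_T(z)\lesssim T^{1/3}(\epsilon_T+r)+\ell\sqrt{\kappa_T}+T^{2/3}r^2\to0 ,$$

and Step 1 applies. ∎

Corollary 1 follows from the second limit in (4).

### A.1.4 Proof of Theorem 3

If $d\to\infty$, Assumptions 1-5 hold with $\omega_T=0$, and Theorem 2(ii) applies.

Let $d=1$. Assumptions 1-3 still hold, and all constants below are uniform in $a\in(0,1]$. Put $h=\hat\lambda-\lambda^\circ$. Since $|\lambda^\circ-\lambda^*|\le1/T$, (A.4) gives

$$Ph^2+\tau\le M_Th-(P_T-P)h^2+O(1/T).$$

For fixed $h$, the first two terms on the right form a centered average of $T$ i.i.d. subexponential variables. W.p.a.1, $h$ lies in a fixed bounded ball of functions of bounded variation, which has bracketing entropy $O(1/\delta)$ at scale $\delta$.

The bracketing maximal inequality bounds the expected supremum of this average over $Ph^2\le\delta^2$ by a multiple of $\sqrt{\delta/T}$, for $\delta\ge T^{-1/3}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5 and Lemma 3.4.3). Peeling over dyadic $\delta$ gives $Ph^2=O_P(T^{-2/3})$. Substituting back,

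$$P\Delta^2+\tau=O_P(T^{-2/3}). \tag{A.12}$$

Take the intervals $I_i$ of length $w\sim AT^{-1/3}$ used for (A.7). By (3) and (A.3),

$$|M_T1_{1i}|\le\tau+|P(\Delta1_{1i})|+O(r\sqrt w)\Big(\mathrm{TV}_{I_i}(\Delta)+w^{-1}\int_{I_i}|\Delta|\Big).$$

Summing over $i$ gives

$$T^{1/3}\sum_i|M_T1_{1i}|\lesssim T^{2/3}\tau/A+T^{1/3}\int_0^1|\Delta|+o(1).$$

By the normal approximation and the Markov argument after (A.7), the left side exceeds a fixed positive multiple of $A^{-1/2}$ with limiting probability at least $3/4$. Choose $A$ large and use (A.12). We obtain $c_3,c_4>0$, free of $a$, such that for large $T$, with probability at least $1/2$,

$$\int_0^1|T^{1/3}\Delta|\ge c_3,\qquad\int_0^1(T^{1/3}\Delta)^2\le c_4 .$$

On this event, the Cauchy-Schwarz inequality gives $\mathrm{Leb}\{|T^{1/3}\Delta|\ge c_3/2\}\ge c_3^2/(4c_4)$. Since $\Delta-e_1=P_T\Delta=o_P(T^{-1/3})$,

$$\liminf_T\int_0^1\Pr\left(|T^{1/3}e_1(z)|\ge c_3/4\right)dz\ge\frac{c_3^2}{8c_4}.$$

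If the first limit in (4) held in measure, the left side would be at most $\Pr((24a)^{1/3}|\mathbb C|\ge c_3/4)$. This tends to zero with $a$, a contradiction. ∎

### A.1.5 Proof of Proposition 1

Center each $h_k$ under $P$, and write $u=(u_k^h)_k$.

(i) Let $\mathcal A$ be the matrix of operators $\mathcal A_{jk}h_k=E_P[h_k\mid Z_j]$, with zero diagonal. Since $q_{jk}(y,\cdot)$ has mean one, $|q_{jk}-1|\le C\rho^{|j-k|}$. So $\mathcal A_{jk}$ maps centered functions in $L_2$ into $L_\infty$ with norm at most $C\rho^{|j-k|}$.

Let $s_k=E_P[h\mid Z_k]=h_k+u_k$. Since $u=\mathcal A(h_k)_k$, we have $u+\mathcal Au=\mathcal As$. Writing $q_{jk}(y,\cdot)$ as a mixture of indicators gives $\max_j\|(\mathcal As)_j\|_\infty\lesssim\|h\|_*$.

We use the exponential weights of Combes and Thomas (1973). Fix $j$, and put $w_k=e^{-\varepsilon|k-j|}$ and $W^2=\sum_kw_k^2\|u_k\|_2^2$. Then

$$\sum_kw_k^2\langle u_k,(u+\mathcal Au)_k\rangle=\mathrm{Var}_P\Big(\sum_kw_ku_k\Big)+\sum_{k\ne l}\Big(\frac{w_k}{w_l}-1\Big)\langle w_ku_k,\mathcal A_{kl}w_lu_l\rangle .$$

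The variance is at least $W^2/C$. The last sum is at most $2CW^2\sum_{i\ge1}(e^{\varepsilon i}-1)\rho^i$ in absolute value. This is below $W^2/(2C)$ for a small fixed $\varepsilon$. The left side is $\lesssim W\|h\|_*$.

Hence $\|u_j\|_2\le W\lesssim\|h\|_*$ for every $j$. The identity $u=\mathcal As-\mathcal Au$ then gives $\|u_j\|_\infty\lesssim\|h\|_*$.

(ii) Let $a_k=P(h_k\psi_k)$. Then $(\Gamma a)_k=\mathrm{Cov}_P(h,\psi_k)$, whose entries are at most $C\|h\|_*$ in absolute value. Thus $\|a\|_\infty\le C\bar R\|h\|_*$. Finally, $u_j=\psi_j'[(\Gamma a)_j-a_j]$, the entries of $\psi_j$ are bounded, and $\bar R\ge1$. ∎
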